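\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Pe}{\mathrm{Pe}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cact}{c_{\mathbb{A}}}
\newcommand{\creg}{c_{\mathrm{reg}}}
\newcommand{\eone}{\mathbf{e}_1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sob}[1]{\|#1\|_{\mathbb{H}^1}}

\begin{document}

\begin{center}
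{\LARGE\bf How much does ellipticity buy? Optimal Sobolev oracle inequalities for continuous-time reinforcement learning}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
For uniformly elliptic controlled diffusions, Mou (2026) proved an oracle inequality for off-policy value learning in Sobolev norm, with a constant that depends on the dynamics. We determine how far this dependence can be reduced. Let $\eps$ be the Sobolev approximation error of the value class, and let the P\'eclet number $\Pe$ measure the irreversibility of the behavior dynamics. We show that the best error attainable uniformly in the dimension and the time step is $\min\{\sqrt{\Pe}\,\eps,\sqrt{\eps}\}$. This is sharp up to constants in the first regime, and up to the fourth root of a logarithm in the second. In particular, ellipticity alone does not give a linear oracle inequality for any algorithm.

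The lower bound applies to the value function, the advantage function and the policy. It uses identity diffusion, linear drift, two candidate value functions and a realizable advantage class. The matching upper bound combines temporal differences at two time scales. The one-step projected fixed point can have error $\Pe\cdot\eps$, so its approximation factor is the square of the optimal one.
\end{abstract}

\section{Introduction}

An oracle inequality says that a learning method tolerates a wrong model. In regression, if one of finitely many candidates is within $\eps$ of the target, the data reveal a candidate within $O(\eps)$, whatever the covariate distribution. Such guarantees are scarce in reinforcement learning (RL). Projected Bellman equations amplify the approximation error~\cite{TV97}, and with independent transitions the amplification can be unavoidable~\cite{MPW23,AJS23}.

Mou~\cite{Mou26} recently obtained a positive result for controlled diffusions
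\begin{align}\label{eq:sde}
dX_t=b^{A_t}(X_t)\,dt+\Lambda(X_t)^{1/2}\,dB_t
\end{align}
observed with a small time step $\eta$. If $\Lambda$ is uniformly elliptic and the discount rate is large enough, the value and advantage functions can be learned with error proportional to the approximation errors of their classes, the former measured in Sobolev norm. This suggests that ellipticity makes RL as easy as regression. However, both the proportionality constant and the discount threshold in~\cite{Mou26} depend on the drift and on the density of the data. Since the learner sees whole trajectories, one may hope that a better algorithm removes this dependence. We therefore ask:
\begin{quote}
\emph{What is the best approximation factor that any algorithm can achieve from trajectories of an elliptic diffusion?}
\end{quote}
The answer depends on the current velocity $J$ of the behavior dynamics, which vanishes for a stationary reversible diffusion. We call its size relative to the discount rate $\beta$, namely $\Pe=\|J\|_{\mathbb{L}^4}/\sqrt\beta$, the P\'eclet number.

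\paragraph{Contributions:} Let $\eps$ be the Sobolev approximation error of the value class.
\begin{itemize}
\item We prove that every algorithm has worst-case squared error at least of order $\min\{\Pe\,\eps^2,\ \eps/\sqrt{\log(n/\eps)}\}$ from $n$ trajectories (Theorem~\ref{thm:lower}). We construct diffusions that produce nearly identical data, although the same push has opposite long-run effects in them.
\item We attain squared error $\min\{\Pe\,\eps^2,\eps\}$, plus statistical and discretization terms (Theorem~\ref{thm:upper}). The discount condition involves only the effect of the actions and the action coverage. The rate $\eps$ needs no bound on the density.
\item We show that the projected fixed point of~\cite{Mou26} can have squared error of order $\Pe^2\eps^2$ (Proposition~\ref{prop:onestep}). The improvement therefore requires a different estimator.
\end{itemize}
Section~\ref{sec:setup} describes the model and Section~\ref{sec:alg} the estimator. The results are stated in Section~\ref{sec:theory} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:disc} lists open questions.

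\paragraph{Notation:} We write $\|\cdot\|_p$ for the $\mathbb{L}^p$ norm under the occupancy measure $\rho$ or $\nu$ defined below, according to the domain of the function. The symbols $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ refer to $p=2$, and $\sob{f}^2=\|f\|^2+\|\nabla f\|^2$. We set $q^{\max}(x)=\max_aq(x,a)$. Positive constants $c,C$ may change between lines.

\subsection{Related work}

\paragraph{Continuous-time RL:} The advantage formulation for diffusions follows Jia and Zhou~\cite{JZ23}. Sobolev oracle inequalities were proved for policy evaluation in~\cite{MZ24,Mou25} and for control in~\cite{Mou26}, whose observation model and coercivity idea we use. Yao et al.~\cite{YZYZ26} give guarantees for off-policy policy iteration with linear features. These results are upper bounds. The variance of policy gradient estimators is known to diverge as $\eta\to0$~\cite{Mun06,PKK21}, but this does not constrain other estimators.

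\paragraph{Optimal approximation factors:} The closest lower bounds are those of Mou, Pananjady and Wainwright~\cite{MPW23} and Amortila, Jiang and Szepesv\'ari~\cite{AJS23}, for policy evaluation from independent samples. In~\cite{MPW23} the projected fixed point has the optimal factor. With trajectories, regression on observed returns removes the obstruction in $\mathbb{L}^2$. We show that an obstruction remains in Sobolev norm, and that it is smaller than the factor of the projected fixed point. Eligibility traces, and their use to reduce approximation factors, go back to~\cite{Sut88,TV97}. Our upper bound is also related to the interpolation norms of Sangalli~\cite{San05} for convection--diffusion equations with known coefficients.

\paragraph{Non-identifiability in linear systems:} It is classical that a Gaussian output does not determine the phase of a linear system~\cite{LR82,LP15}. Our example is a non-minimum-phase realization of an Ornstein--Uhlenbeck (OU) process. To make it fully observed, we place its extra state along a random direction, as in~\cite{DKS17}. The new point is that this state can reverse the gradient of the value function while contributing only $\Pe^{-1/2}$ of its Sobolev norm.

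\section{Problem setup}\label{sec:setup}

\subsection{MDP formulation and Bellman equations}

The state lies in $\real^d$ and follows~\eqref{eq:sde}. Actions lie in a finite set and are held for time $\eta$. We normalize the discount rate to $\beta=1$, assume $\eta\le1$, and put
\[
\gamma=e^{-\eta},\qquad \beta_\eta=(1-\gamma)/\eta\in[1/2,1].
\]
A general $\beta$ reduces to this case by passing to $\sqrt\beta X_{t/\beta}$. This keeps $\Lambda$ and the advantage function unchanged, divides the drift by $\sqrt\beta$, and turns $\beta^2\|f\|^2+\beta\|\nabla f\|^2$ into our squared Sobolev norm.

Let $\cP^a_t$ and $\cA^a$ be the semigroup and generator under action $a$. For a known behavior policy $\pi_0$, let $\cP$, $\cA$, $b^{\pi_0}$ and $r^{\pi_0}$ be the averages of $\cP^a_\eta$, $\cA^a$, $b^a$ and the mean reward $r(\cdot,a)$ over $a\sim\pi_0(x)$. The reward for one step is $\eta r$. As in~\cite{Mou26}, write the optimal $Q$-function as $v^*+\eta q^*$, where $q^*$ is \emph{centered}: $\sum_a\pi_0(a|x)q^*(x,a)=0$. With $\cD f(x,a)=\gamma(\cP_\eta^af-\cP f)(x)/\eta$, the pair $(v^*,q^*)$ is the unique bounded fixed point of
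\[
\cT_v[v,q]=\eta r^{\pi_0}+\gamma\cP(v+\eta q^{\max}),\qquad
\cT_q[v,q]=r-r^{\pi_0}+\cD(v+\eta q^{\max}).
\]

\subsection{Observation model}

Integer subscripts refer to the times $k\eta$. We observe $n$ independent trajectories
\[
(X_0,A_0,R_0,\ldots,X_H,A_H,R_H,X_{H+1})
\]
under $\pi_0$, with $X_0\sim\rho_0$. The length is independent of the process, and $\mathbb{P}(H\ge k)=\gamma^k$. Given the history, the law of $(R_k,X_{k+1})$ depends only on $(X_k,A_k)$. We assume $|R_k|\le1$ and $\E[R_k|X_k,A_k]=r(X_k,A_k)$.

For a stationary policy $\pi$, let $\rho^\pi$ be the law of $X_H$ under $\pi$. Set $\rho=\rho^{\pi_0}$ and $\nu=\rho\otimes\pi_0$, so that
\begin{align}\label{eq:balance}
\rho=(1-\gamma)\rho_0+\gamma\rho\cP.
\end{align}
By telescoping the Bellman equation, the suboptimality of $\pi$ started from $\rho_0$ is
\begin{align}\label{eq:gap}
\Gap(\pi)=\beta_\eta^{-1}\,\E_{\rho^\pi\otimes\pi}\big[(q^*)^{\max}(X)-q^*(X,A)\big].
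\end{align}
If $\rho$ has a positive $C^1$ density, define the current velocity (a term due to Nelson~\cite{Nel67}) and the P\'eclet number by
\[
J=b^{\pi_0}-\frac{\nabla\cdot(\Lambda\rho)}{2\rho},\qquad \Pe=\|J\|_4 .
\]
Otherwise all norms involving $J$ are taken to be infinite.

\section{From a two-scale fixed point to the estimator}\label{sec:alg}

\subsection{Population-level equation}

Let $\cF_v$ be a class of value functions and $\cF_q$ a class of centered advantage functions. For closed convex classes, with $\Pi$ denoting $\mathbb{L}^2$ projection, the algorithm of~\cite{Mou26} targets a solution of
\begin{align}\label{eq:onestep}
\bar v=\Pi_{\cF_v}\cT_v[\bar v,\bar q],\qquad \bar q=\Pi_{\cF_q}\cT_q[\bar v,\bar q].
\end{align}
We add a second time scale $\tau>0$. Define
\[
\cL=\frac{I-\gamma\cP}{\eta},\qquad \lambda=\frac{\tau}{\tau+\eta},\qquad
\cR=(I+\tau\cL)^{-1}=(1-\lambda)\sum_{j\ge0}(\lambda\gamma\cP)^j,
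\]
and replace~\eqref{eq:onestep} by
\begin{align}\label{eq:twoscale}
\bar v=\Pi_{\cF_v}\big\{\bar v+(I+\cR)(\cT_v[\bar v,\bar q]-\bar v)\big\},\qquad \bar q=\Pi_{\cF_q}\cT_q[\bar v,\bar q].
\end{align}
The one-step residual controls the gradient of the error. The averaged residual controls how quickly the error varies along a trajectory, which limits its correlation with the current.

\subsection{Data-driven estimator}

For a bounded function $f$ and a bounded centered function $g$, compute from each trajectory
\begin{align*}
\delta_k(v,q)&=\eta R_k+\gamma(v+\eta q^{\max})(X_{k+1})-v(X_k)-\eta q(X_k,A_k),\\
Z_k(f,g)&=f(X_k)+(1-\lambda)\sum_{j\le k}\lambda^{k-j}f(X_j)+64\cact^2\,g(X_k,A_k),\\
\zeta\big((f,g);(v,q)\big)&=-\beta_\eta\sum_{k\le H}Z_k(f,g)\,\delta_k(v,q).
\end{align*}
Here $\cact$ is the coverage constant of Assumption~\ref{as:cover}. The Markov property gives
\begin{align}\label{eq:mean}
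\E\zeta=\eta^{-1}\ip{f}{(I+\cR)(v-\cT_v[v,q])}+64\cact^2\ip{g}{q-\cT_q[v,q]}.
\end{align}
For finite classes we use a median-of-means comparison, in the manner of~\cite{LM20,LL20}. Let $N_b$ be the smallest odd integer above $8\log(|\cF_v||\cF_q|/\delta)$, and form $N_b$ blocks of $\lfloor n/N_b\rfloor$ trajectories. For $\omega,\omega'\in\cF_v\times\cF_q$, let $T(\omega,\omega')$ be the median of the block averages of $\zeta(\frac{\omega-\omega'}2;\frac{\omega+\omega'}2)$. The estimator is
\begin{align}\label{eq:est}
(\hat v,\hat q)\in\arg\min_\omega\max_{\omega'}T(\omega,\omega'),
\end{align}
and $\hat\pi$ is greedy with respect to $\hat q$.

\section{Theoretical guarantees}\label{sec:theory}

\subsection{Technical assumptions}

\begin{assumption}[dynamics]\label{as:dyn}
We have $\lambda_{\min}I\preceq\Lambda\preceq\lambda_{\max}I$ with $\lambda_{\min}>0$. The functions $b^a$ and $\Lambda^{1/2}$ are smooth with bounded derivatives, and
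\[
2(x-y)^\top(b^a(x)-b^a(y))+\|\Lambda^{1/2}(x)-\Lambda^{1/2}(y)\|_F^2\le|x-y|^2/\eta .
\]
\end{assumption}
The last inequality only asks that the time step be small.

\begin{assumption}[coverage and discount]\label{as:cover}
For all $x,a,a'$, we have $\pi_0(a|x)\ge\cact^{-2}$ and $|\Lambda^{-1/2}(b^a-b^{a'})(x)|\le L:=1/(32\cact)$.
\end{assumption}
In the original units this reads $\beta\ge(32\cact)^2\sup|\Lambda^{-1/2}(b^a-b^{a'})|^2$. It does not restrict the part of the drift shared by all actions.

\begin{assumption}[function classes]\label{as:class}
For all $v\in\cF_v\cup\{v^*\}$, $q\in\cF_q\cup\{q^*\}$ and $a$, we have $|v|,|\nabla v|,|q|\le c_\cF$ and $\|\cP^a_\eta v-v\|_4\le c_\cF\eta$. If $f$ is a difference of two such $v$ and $g\in\cF_q-\cF_q$, then
\[
\|f\|_4\le c_{24}\|f\|,\qquad\|\nabla f\|_4\le c_{24}\|\nabla f\|,\qquad\|g\|_4\le c_{24}\|g\|.
\]
\end{assumption}

\begin{assumption}[discretization]\label{as:disc}
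There is $\creg\ge1$ such that every $v\in\cF_v\cup\{v^*\}$ is $C^2$ and satisfies, for all $a$,
\[
\|\cP_\eta^av-v-\eta\cA^av\|\le\creg\eta^{3/2},\qquad\|\nabla(\cP^a_\eta v-v)\|\le\creg\eta^{1/2}.
\]
\end{assumption}
These two assumptions follow the function class condition of~\cite{Mou26}. We include $v^*$ among the functions, and we replace uniform smoothness by the consequences of It\^o's formula that we need.

\subsection{A lower bound for all algorithms}

A model and a pair of classes form a \emph{$(K,\eps)$-instance} if Assumptions~\ref{as:dyn}--\ref{as:disc} hold with $\Lambda=I$, $\cact=\sqrt2$, $c_\cF=1$ and $c_{24}=2$, and
\[
\Pe\le K,\qquad q^*\in\cF_q,\qquad \inf_{v\in\cF_v}\sob{v-v^*}\le\eps .
\]

\begin{theorem}\label{thm:lower}
There are universal constants $c,C>0$ with the following property. Let $K\in[14,\infty]$, $n\ge2$ and $\eps\in(0,1/2)$, with $\eps\sqrt{\log(n/\eps)}\le c$. There exist $d\le Cn^2\min\{K,1/\eps\}^4$, $\creg$ and $\eta_0>0$ such that, for every $\eta\le\eta_0$, there is a family of $(K,\eps)$-instances on $\real^d$ with linear drifts and common two-element classes $\cF_v,\cF_q$, for which the following holds. For any algorithm with output $(\hat v,\hat q,\hat\pi)$, and for each of the losses
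\[
\sob{\hat v-v^*}^2,\qquad\|\hat q-q^*\|^2,\qquad\Gap(\hat\pi)^2,
\]
there is a member of the family under which, with probability at least $1/3$, that loss is at least
\[
c\,\min\Big\{K\eps^2,\ \frac{\eps}{\sqrt{\log(n/\eps)}}\Big\}.
\]
\end{theorem}
\noindent The proof is in Section~\ref{sec:pf-lower}. The algorithm may know the whole family, and its output need not lie in the classes.

Consider any dimension-free guarantee of the form $A\eps^2$, plus a statistical term polynomially small in $n$, plus a term that vanishes with $\eta$. Taking $\eps\asymp1/(K\sqrt{\log n})$ and $n$ large shows that $A\ge cK$. Thus the inequality of~\cite[Theorem~3]{Mou26} cannot hold with both its constant and its discount threshold independent of the current. A bounded factor over our class requires $\beta\gtrsim\|J\|_4^2$ in the original units.

As in~\cite{MPW23}, the dimension grows with $n$, which prevents the learner from estimating the model. There is no conflict with~\cite{Mou26}, whose constants depend on bounds for the drift and the density.

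\subsection{A matching oracle inequality}

For a function $e$, define
\[
\cE_\tau(e)=\frac{\|e\|^2}{\tau}+\min\big\{\tau,\ \sob{e}^2+\tau\|J\cdot\nabla e\|^2\big\}.
\]

\begin{theorem}\label{thm:upper}
Suppose that Assumptions~\ref{as:dyn}--\ref{as:disc} hold and the classes are finite. Let $\tau>0$, $\delta\in(0,1/2)$ and $n\ge N_b$. With probability at least $1-\delta$, the estimator~\eqref{eq:est} satisfies
\begin{multline*}
\sob{\hat v-v^*}^2+\|\hat q-q^*\|^2+\Gap(\hat\pi)^2\\
\le C\Big\{\inf_{v\in\cF_v}\cE_\tau(v-v^*)+\inf_{q\in\cF_q}\|q-q^*\|^2+\frac{\log(|\cF_v||\cF_q|/\delta)}{n}+\creg^2\eta\Big\},
\end{multline*}
where $C$ depends only on $(\lambda_{\min},\lambda_{\max},\cact,c_\cF,c_{24})$. For closed convex classes, every solution of~\eqref{eq:twoscale} satisfies the same bound without the term in $n$.
\end{theorem}
\noindent The proof is in Section~\ref{sec:pf-upper}. Suppose that $\Pe\le K$ with $K\ge1$, and $\sob{e}\le\eps$ for some $e\in\cF_v-v^*$. H\"older's inequality gives $\|J\cdot\nabla e\|\le c_{24}K\eps$, so
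\[
\cE_\tau(e)\le C\min\{K\eps^2,\eps\}\qquad\text{for }\tau=\max\{1/K,\eps\}.
\]
This matches Theorem~\ref{thm:lower} up to constants when $K\eps\sqrt{\log(n/\eps)}\le1$, and up to $\sqrt{\log(n/\eps)}$ in general. The choice $\tau=1/K$ gives $CK\eps^2$ without knowledge of $\eps$.

\subsection{Suboptimality of the one-step fixed point}

\begin{proposition}\label{prop:onestep}
There is a universal $c>0$ such that, for $K\ge2$, $\eps\le c/K^2$ and all sufficiently small $\eta$, some $(K,\eps)$-instance on $\real^2$ with convex classes has a unique solution of~\eqref{eq:onestep}, and this solution satisfies $\sob{\bar v-v^*}^2\ge cK^2\eps^2$.
\end{proposition}
\noindent The proof, in Section~\ref{sec:pf-prop}, uses the familiar failure of Galerkin projection under a fast rotation.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:pf-lower}

Constants in this subsection are universal unless they carry the subscript $\theta$. Take $C_0$ large and $c_0$ small, and set
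\[
m=C_0\sqrt{\log(n/\eps)},\quad \theta=\min\Big\{\frac K2,\frac{c_0}{\eps m}\Big\},\quad \alpha=c_0\eps\sqrt\theta,\quad\kappa=\frac{2\theta^2}{(1+\theta)^2}.
\]
For small enough $c$ in the theorem, we have $7\le\theta\le1/\eps$, $\kappa\in[3/2,2]$ and $\alpha\sqrt\theta\,m\le c_0^2$. It suffices to prove the lower bound $c\alpha^2$.

\paragraph{Dynamics:} The actions are $\pm1$, the policy $\pi_0$ is uniform, and $\Lambda=I$. There is one model $\cM_0$, and one model $\cM_u$ for each unit vector $u\perp\eone$. Put
\[
\xi=\sqrt\theta\,x_1,\qquad s=u^\top x,\qquad w=s-\xi,
\]
with the convention $s=0$ in $\cM_0$. The drifts are
\[
b_0^a(x)=-\theta x+\frac{a}{100}\eone,\qquad
b_u^a(x)=b_0^a(x)+\kappa(1+\theta)\,w\,(\theta^{-1/2}\eone+u).
\]
We call the process obtained by setting $a=0$ \emph{passive}. Its generator is $\cA$. Define
\[
p_0=1,\qquad p_1=1-\kappa\le-\tfrac12,\qquad \ell_0=p_0x_1,\qquad\ell_u=p_1x_1+\kappa\theta^{-1/2}s .
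\]

\begin{lemma}\label{lem:passive}
Each passive process has a centered Gaussian stationary law. When started from this law:
\begin{enumerate}
\item[(a)] the path of $x_1$ has the same distribution in all models;
\item[(b)] the current velocity $J^\circ$ is linear, with $J^\circ=0$ in $\cM_0$ and $\E|J^\circ|^2=\theta^2$ in $\cM_u$.
\end{enumerate}
Moreover, $(1-\cA)\ell_0=(1+\theta)x_1$ in $\cM_0$, and $(1-\cA)\ell_u=(1+\theta)x_1$ in $\cM_u$.
\end{lemma}
So a reward proportional to $x_1$ has the same law in all models, while its value has slopes of opposite signs in $x_1$. The part of $\ell_u$ that depends on $u$ has Sobolev norm only $O(\theta^{-1/2})$. We take $\rho_0$ to be the stationary law, and truncate to obtain bounded rewards.

\paragraph{Rewards and classes:} Fix $\chi\in C_c^\infty(\real)$ with $\chi=1$ on $[-1,1]$. Let
\[
U=\alpha\ell_0\,\chi(\xi/m)\ \text{ in }\cM_0,\qquad U=\alpha\ell_u\,\chi(\xi/m)\chi(s/m)\ \text{ in }\cM_u .
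\]
The classes are $\cF_v=\{v_0,v_1\}$ and $\cF_q=\{q_0,q_1\}$, where
\[
v_i(x)=\alpha p_ix_1\chi(\xi/m)+\frac{\gamma\alpha|p_i|}{100},\qquad q_i(x,a)=\frac{\beta_\eta\alpha p_i}{100}\,a .
\]
They do not depend on $u$. With $i=0$ in $\cM_0$ and $i=1$ in $\cM_u$, the observed reward is
\begin{align}\label{eq:reward}
R_k=q_i(X_k,A_k)+\frac1\eta\int_0^\eta e^{-t}\,(1-\cA^{A_k})U(X_{k\eta+t})\,dt .
\end{align}
Let $\Omega=\{|\xi|\le m,\ |s|\le m\}$.

\begin{lemma}\label{lem:admissible}
For sufficiently small $\eta$, each model is a $(K,\eps)$-instance, with $\creg$ independent of $\eta$, $u$ and $d$. It has $q^*=q_i$, $v^*=U+\gamma\alpha|p_i|/100$ and $\rho(\Omega^c)\le1/100$.
\end{lemma}

\begin{lemma}\label{lem:tv}
Let $d\ge Cn^2\theta^4$ and let $\eta$ be sufficiently small. The law of $n+1$ trajectories under $\cM_0$ is within total variation distance $1/20$ of their law under $\cM_u$, averaged over uniform $u$.
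\end{lemma}

We first deduce the theorem from these lemmas. Run the algorithm on the first $n$ trajectories. Let $X'$ be the state $X_H$ of the last one, so that $X'\sim\rho$ independently of the output. By Lemma~\ref{lem:tv}, any test of $\cM_0$ against $\{\cM_u\}$ errs with probability at least $0.475$ under some model. We apply this to three tests, and bound their error probabilities conditionally on the output.

\emph{Value.} Accept $\cM_0$ if $\partial_1\hat v(X')>0$. On $\Omega$ we have $\partial_1v^*=\alpha p_i$. The error probability is therefore at most $0.01+4\|\nabla(\hat v-v^*)\|^2/\alpha^2$.

\emph{Advantage.} Accept $\cM_0$ if $\hat q(X',1)>\hat q(X',-1)$. Since $|q_i|\ge\alpha/400$, the error probability is at most $400^2\|\hat q-q^*\|^2/\alpha^2$.

\emph{Policy.} Accept $\cM_0$ if an action drawn from $\hat\pi(X')$ equals $1$. Let $\varphi(x)$ be the probability that $\hat\pi$ takes the suboptimal action at $x$. Equation~\eqref{eq:gap} gives $\Gap(\hat\pi)\ge\alpha\rho^{\hat\pi}(\varphi)/100$. By~\eqref{eq:change} below, the error probability is $\rho(\varphi)\le(200\,\Gap(\hat\pi)/\alpha)^{1/2}$.

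In each case, a loss below $c\alpha^2$ makes the conditional error probability at most $0.1$. If the loss reached $c\alpha^2$ with probability less than $1/3$ under every model, the test would always err with probability less than $1/3+0.1<0.475$. This contradiction proves the theorem.\qed

\subsubsection{Proof of Lemma~\ref{lem:passive}}

The passive process of $\cM_0$ is an isotropic OU process with stationary law $N(0,I/(2\theta))$, and the claims about it are immediate. In $\cM_u$, the component $x_\perp$ orthogonal to $\eone$ and $u$ is an independent process of the same kind. For independent Brownian motions $W,W'$, the other coordinates satisfy
\begin{align}\label{eq:plane}
d\xi=\Big(-\theta\xi+\frac{2\theta^2}{1+\theta}w\Big)dt+\sqrt\theta\,dW,\qquad dw=-\theta w\,dt+dW'-\sqrt\theta\,dW .
\end{align}
Let $\xi$ and $w$ be independent centered Gaussians with variances $1/2$ and $(1+\theta)/(2\theta)$. The time derivatives of $\E\xi^2$, $\E\xi w$ and $\E w^2$ are then
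\[
-\theta+\theta,\qquad\frac{2\theta^2}{1+\theta}\cdot\frac{1+\theta}{2\theta}-\theta,\qquad-(1+\theta)+(1+\theta).
\]
All three vanish, so this law is stationary. For $t\ge0$ we have $\E w_t\xi_0=e^{-\theta t}\E w_0\xi_0=0$, and hence $\E\xi_t\xi_0=e^{-\theta t}/2$. This is the covariance in $\cM_0$. Both processes are Gaussian, which proves (a).

The log-density is $-\xi^2-\theta w^2/(1+\theta)-\theta|x_\perp|^2$ up to a constant. Subtracting half its gradient from the drift gives
\[
J^\circ=\frac{\theta^{3/2}w}{1+\theta}\,\eone+\theta\Big(\frac{\theta w}{1+\theta}-\xi\Big)u,\qquad
\E|J^\circ|^2=\frac{\theta^2}{2(1+\theta)}+\frac{\theta^3}{2(1+\theta)}+\frac{\theta^2}2=\theta^2 .
\]
Finally, $\ell_u=x_1+\kappa\theta^{-1/2}w$, while $(1-\cA)x_1=(1+\theta)(x_1-\kappa\theta^{-1/2}w)$ and $(1-\cA)w=(1+\theta)w$.\qed

\subsubsection{Proof of Lemma~\ref{lem:admissible}}

\paragraph{Bellman equation:} Dynkin's formula applied to~\eqref{eq:reward} gives $\eta r=\eta q_i+U-\gamma\cP^a_\eta U$. Put $z=\gamma\alpha|p_i|/100$. Since $(1-\gamma)z=\gamma\eta q_i^{\max}$, we have
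\[
U+z+\eta q_i=\eta r+\gamma\cP_\eta^a(U+z+\eta q_i^{\max}).
\]
By uniqueness, $v^*=U+z$ and $q^*=q_i$.

\paragraph{Occupancy measure:} By linearity, $X_t=X_t^\circ+D_t$. Here $X^\circ$ is the stationary passive process, with covariance $\Sigma$ say, and $D_t\in\mathrm{span}(\eone,u)$ is a linear function of the actions, independent of $X^\circ$. Each action has a coefficient of size at most $C_\theta\eta$ that decays exponentially with the elapsed time. The actions are independent signs, so Khintchine's inequality gives $\sup_t\E|D_t|^4\le C_\theta\eta^2$. Solving~\eqref{eq:plane} with the control as forcing also shows that the $\xi$ and $w$ coordinates of $D_t$ are at most $1$ in absolute value. Hence $\xi$ and $s$ are sub-Gaussian under $\rho$, with universal constants.

The measure $\rho$ is the convolution of $N(0,\Sigma)$ with the law of $D=D_{H\eta}$. Differentiating its density gives
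\[
J(x)=J^\circ(x)-\tfrac12\Sigma^{-1}\E[D\mid X=x].
\]
Thus $\Pe\le3^{1/4}\theta+C_\theta\sqrt\eta\le K$ for small $\eta$. Assumption~\ref{as:dyn} also holds for small $\eta$, and Assumption~\ref{as:cover} holds because $1/50\le1/(32\sqrt2)$.

\paragraph{Boundedness and smoothness:} Up to an additive constant of size at most $\alpha$, each $v\in\{v_0,v_1,v^*\}$ has the form $\alpha\theta^{-1/2}m\,\Phi(\xi/m,s/m)$, where $\Phi$ and its derivatives obey universal bounds. Therefore
\[
|v|\le C\alpha m,\qquad|\nabla v|\le C\alpha,\qquad|\cA^av|\le C\alpha\sqrt\theta\,(1+|\xi|+|s|).
\]
On the support of $U$, the last bound is at most $C\alpha\sqrt\theta\,m\le Cc_0^2$. So $|R_k|,|v|,|\nabla v|,|q_i|\le1$ for small $c_0$. For $t\le\eta\le1/\theta$ we have $\cP_t^a(1+|\xi|+|s|)\le C(1+|\xi|+|s|)$, and hence $\|\cP^a_\eta v-v\|_4\le C\alpha\sqrt\theta\,\eta\le\eta$.

These functions have bounded derivatives and depend only on $(\xi,s)$, which is an autonomous linear diffusion. Applying Dynkin's formula twice, and differentiating its first application, gives Assumption~\ref{as:disc} with $\creg$ depending only on $(\theta,m)$.

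\paragraph{Approximation error and norm equivalence:} Let $f$ be a nonzero difference of two of $v_0,v_1,v^*$. On $\Omega$ it agrees with an affine function $\bar f$. Up to sign and an additive constant, $\bar f$ is $\kappa\alpha\theta^{-1/2}$ times one of $\xi,w,s$. So $\|\bar f\|$ and $|\nabla\bar f|$ are both at least $c\alpha\theta^{-1/2}$. Off $\Omega$, the function $f-\bar f$ and its gradient are at most $C\alpha(1+|\xi|+|s|)$ in size. Consequently,
\[
\|f-\bar f\|_4+\|\nabla(f-\bar f)\|_4\le C\alpha e^{-cm^2}.
\]
Since $\theta\le1/\eps$, a large $C_0$ makes this an arbitrarily small multiple of $\alpha\theta^{-1/2}$, and also gives $\rho(\Omega^c)\le1/100$.

An affine function of a Gaussian vector has $\mathbb{L}^4/\mathbb{L}^2$ ratio at most $3^{1/4}$, and $D\to0$ in $\mathbb{L}^4$. So $f$ and $\nabla f$ satisfy norm equivalence with $c_{24}=2$ for small $\eta$. The same holds for $q_0-q_1$, whose modulus is constant. Finally, $v^*=v_0$ in $\cM_0$. In $\cM_u$, the difference $f=v^*-v_1$ has $\bar f=\kappa\alpha\theta^{-1/2}s$, and so $\sob{f}\le C\alpha\theta^{-1/2}=Cc_0\eps\le\eps$.\qed

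\subsubsection{Proof of Lemma~\ref{lem:tv}}

We use the following truncated second moment bound, proved in Appendix~\ref{app:hide}.

\begin{lemma}\label{lem:hide}
Let $Q$ be the law of a pair $(O,G)$ such that, given $O$, the matrix $G$ has $d'$ columns and independent standard Gaussian entries. For each unit vector $u\in\real^{d'}$, let $P_u$ have density $\psi(O,Gu)$ with respect to $Q$, where $\E_Q[\psi(O,Gu)|O]=1$. If $\mathrm{KL}(P_u\|Q)\le M$ with $M\ge1$, and $d'\ge CM^2$, then $\mathrm{TV}(\E_uP_u,Q)\le1/100$ for uniform $u$.
\end{lemma}

\paragraph{Removing the truncation:} In the passive processes, $\xi$ and $w$ are each stationary OU processes with rate $\theta$ and variance at most $1$. Their suprema over an interval of length $1/\theta$ have universal sub-Gaussian tails, and the control changes them by at most $1$. The expected duration of a trajectory is $1/\beta_\eta\le2$. So the probability that some trajectory leaves $\Omega$ is at most $Cn\theta e^{-cm^2}\le1/100$. While the path stays in $\Omega$, Lemma~\ref{lem:passive} shows that
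\[
R_k=\frac{\alpha(1+\theta)}{\eta}\int_0^\eta e^{-t}\,(X_{k\eta+t})_1\,dt
\]
in every model. At a cost of $2/100$ in total variation, we may use this formula throughout.

\paragraph{Removing the actions:} Put $y_t=\frac1{100}\int_0^te^{-\theta(t-t')}A_{t'}\,dt'$ and $Y_t=X_t-y_t\eone$. In $\cM_0$, the process $Y$ is passive and independent of the actions. In $\cM_u$, given the actions, it has the passive drift plus a deterministic term of squared norm at most $C\theta^3y_t^2$. Now $y_t$ is a sum of independent signs, with weights at most $\eta$ and total weight at most $1/\theta$. Hence $\E y_t^2\le\eta/\theta$. By Girsanov's theorem, replacing $Y$ by an independent passive process costs $Cn\theta^2\eta$ in relative entropy. For small $\eta$, this is at most $1/100$ in total variation.

\paragraph{Hiding the direction:} Let $O$ consist of the lengths of the $n+1$ passive trajectories and the paths of their first coordinates. Collect the other $d-1$ coordinates at the observation times. Within each trajectory, apply the invertible linear map in time that whitens a stationary OU sequence of rate $\theta$ and variance $1/(2\theta)$, and call the resulting matrix $G$. The data are the same function of $(O,G)$ and the independent actions in every model.

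Under $\cM_0$, the matrix $G$ is standard Gaussian given $O$. Under $\cM_u$, its part orthogonal to $u$ is standard Gaussian given $(O,Gu)$, and the law of $(O,Gu)$ does not depend on $u$. By Lemma~\ref{lem:passive}(a), $O$ has the same law in both models. The initial laws have relative entropy $\theta-\frac12\log(1+\theta)$, and the difference of the drifts has second moment $2\theta^2$. Girsanov's theorem therefore shows that Lemma~\ref{lem:hide} applies with $M=3(n+1)\theta^2$. The three steps together cost at most $4/100$.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:pf-upper}

Constants may now depend on $(\lambda_{\min},\lambda_{\max},\cact,c_\cF,c_{24})$. Define
\[
S(f,g)=\tfrac12\big(\ip f{\cL g}+\ip g{\cL f}\big),\qquad S(f)=S(f,f),\qquad\cB(f,g)=\ip{f}{(I+\cR)\cL g}.
\]
By~\eqref{eq:balance} and Jensen's inequality, $\gamma\cP$ and $\cR$ are contractions of $\mathbb{L}^2(\rho)$. In particular, $S$ is positive semidefinite. We need three lemmas. The first collects basic estimates and is proved in Appendix~\ref{app:basic}.

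\begin{lemma}\label{lem:basic}
For bounded measurable $\varphi$, any action $a$, and any policies $\pi,\pi'$,
\begin{gather}
\|\varphi\|^2\le4S(\varphi),\qquad\|\cD\varphi\|^2\le4L^2S(\varphi),\label{eq:energy}\\
\|\cP^a_\eta\varphi\|\le C\|\varphi\|,\qquad\eta^{-1}\|\cP^a_\eta\varphi-\varphi\|^2+\|\nabla\cP^a_\eta\varphi\|^2\le CS(\varphi),\label{eq:smooth}\\
\rho^\pi(\varphi)^2\le2\rho^{\pi'}(\varphi^2).\label{eq:change}
\end{gather}
\end{lemma}

Fix $\omega^\circ=(v^\circ,q^\circ)\in\cF_v\times\cF_q$. Put $e=v^\circ-v^*$, $e_q=q^\circ-q^*$ and $\Delta=(\cE_\tau(e)+\creg^2\eta)^{1/2}$. The next lemma is the source of the square root.

\begin{lemma}\label{lem:bounded}
For every bounded $f$, we have $\cB(f,f)\ge S(f)$ and $|\cB(f,e)|\le C\Delta\,\cB(f,f)^{1/2}$. Moreover, $S(e)\le C\Delta^2$.
\end{lemma}

\begin{lemma}\label{lem:monotone}
For bounded $f$ and bounded centered $g$, let $\cN(f,g)^2=\cB(f,f)+64\cact^2\|g\|^2$ and $\zeta=\zeta((f,g);\omega^\circ+(f,g))$. Then
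\[
\E\zeta\ge\tfrac25\cN(f,g)^2-C(\Delta+\|e_q\|)\,\cN(f,g).
\]
If $(f,g)=(\omega-\omega^\circ)/2$ for some $\omega\in\cF_v\times\cF_q$, then also $\E\zeta^2\le C\cN(f,g)^2$.
\end{lemma}

Choose $\omega^\circ$ to attain the two infima in the theorem, and write $\cN_\omega=\cN((\omega-\omega^\circ)/2)$. By Chebyshev's inequality, a block average is more than two standard deviations from its mean with probability at most $1/4$. By Hoeffding's inequality, the median is that far with probability at most $e^{-N_b/8}$. A union bound and Lemma~\ref{lem:monotone} give, with probability at least $1-\delta$,
\[
T(\omega,\omega^\circ)\ge\tfrac25\cN_\omega^2-\sigma\cN_\omega\quad\text{for all }\omega,\qquad\text{where }\sigma=C\big(\Delta+\|e_q\|+\sqrt{N_b/n}\big).
\]
Since $T$ is antisymmetric, this implies $\max_\omega T(\omega^\circ,\omega)\le5\sigma^2/8$. By the definition of $\hat\omega=(\hat v,\hat q)$, we get $T(\hat\omega,\omega^\circ)\le5\sigma^2/8$, and so $\cN_{\hat\omega}\le4\sigma$. Lemma~\ref{lem:bounded} now yields
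\[
S(\hat v-v^*)+\|\hat q-q^*\|^2\le C\sigma^2 .
\]
By~\eqref{eq:energy}, \eqref{eq:smooth} and Assumption~\ref{as:disc}, $\sob{\hat v-v^*}^2\le CS(\hat v-v^*)+C\creg^2\eta$. The greedy action loses at most $2\max_a|\hat q-q^*|$ in advantage. So~\eqref{eq:gap}, \eqref{eq:change} and coverage give $\Gap(\hat\pi)\le C\|\hat q-q^*\|$.

For convex classes, let $\bar\omega$ solve~\eqref{eq:twoscale} and let $\omega^\circ$ be arbitrary. The first-order conditions of the two projections and~\eqref{eq:mean} give $\E\zeta(\bar\omega-\omega^\circ;\bar\omega)\le0$. Lemma~\ref{lem:monotone} gives $\cN(\bar\omega-\omega^\circ)\le C(\Delta+\|e_q\|)$, and we conclude in the same way.\qed

\subsubsection{Proof of Lemma~\ref{lem:bounded}}

We first find numbers $a_1,a_2\ge0$ such that, for all bounded $\varphi$,
\begin{align}\label{eq:dual}
|\ip{\varphi}{\cL e}|\le a_1S(\varphi)^{1/2}+a_2\|\varphi\|,\qquad\text{and}\qquad a_1^2+\tau a_2^2+\|e\|^2/\tau\le C\Delta^2 .
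\end{align}
If the minimum in $\cE_\tau(e)$ equals $\tau$, take $a_1=0$ and $a_2=\|\cL e\|$, which is at most $C$ by Assumption~\ref{as:class}.

Otherwise $J\cdot\nabla e\in\mathbb{L}^2(\rho)$. Assumptions~\ref{as:class} and~\ref{as:disc} give $\|\cL e-\beta_\eta e+\gamma\cA e\|\le C\creg\sqrt\eta$ and $\|\cA e\|\le C\creg$. Fix an action $a$ and let $\tilde\varphi=\cP_\eta^a\varphi$. By~\eqref{eq:smooth},
\[
|\ip{\varphi-\tilde\varphi}{\cA e}|\le C\creg\sqrt{\eta S(\varphi)}.
\]
Since $\cA e=J\cdot\nabla e+(2\rho)^{-1}\nabla\cdot(\rho\Lambda\nabla e)$, integration by parts gives
\[
\ip{\tilde\varphi}{\cA e}=\ip{\tilde\varphi}{J\cdot\nabla e}-\tfrac12\ip{\nabla\tilde\varphi}{\Lambda\nabla e}.
\]
All factors are in $\mathbb{L}^2(\rho)$, so a cutoff justifies this identity. By~\eqref{eq:energy} and~\eqref{eq:smooth}, we obtain~\eqref{eq:dual} with $a_1=C(\sob e+\creg\sqrt\eta)$ and $a_2=C\|J\cdot\nabla e\|$.

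Taking $\varphi=e$ in~\eqref{eq:dual} gives $S(e)\le a_1^2+2a_2\|e\|\le C\Delta^2$.

Now split $f$ into a slow part $f_1=\cR f$ and a fast part $f_2=f-f_1=\tau\cL f_1$. Then
\begin{align}\label{eq:split}
F^2:=\cB(f,f)=S(f)+S(f_1)+\|f_2\|^2/\tau .
\end{align}
In particular, $F^2\ge S(f)$ and $S(f_2)^{1/2}\le2F$. We bound the three terms of
\[
\cB(f,e)=\ip{f_2}{\cL e}+\ip{f_1}{\cL e}+\ip{f}{\cR\cL e}.
\]
For the fast part, \eqref{eq:dual} gives $|\ip{f_2}{\cL e}|\le(2a_1+\sqrt\tau a_2)F$. For the slow part, we move the operator onto $f_1$:
\[
|\ip{f_1}{\cL e}|=|2S(f_1,e)-\ip{e}{f_2}/\tau|\le\big(2S(e)^{1/2}+\|e\|/\sqrt\tau\big)F .
\]
For the last term, note that $\cR\cL=(I-\cR)/\tau$. The adjoint $\cR^*$ is a contraction, so
\[
\|(I-\cR^*)f\|^2\le2\ip f{(I-\cR)f}\le2\tau F^2.
\]
Hence $|\ip f{\cR\cL e}|\le\sqrt{2/\tau}\,\|e\|F$. Each of the three bounds is at most $C\Delta F$.\qed

\subsubsection{Proof of Lemma~\ref{lem:monotone}}

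Write $(v,q)=\omega^\circ+(f,g)$ and $h=q^{\max}-(q^*)^{\max}$. Let $F=\cB(f,f)^{1/2}$ and $G=8\cact\|g\|$. Coverage gives $\|h\|\le\cact\|g+e_q\|\le G/8+\cact\|e_q\|$. Subtracting the Bellman equations in~\eqref{eq:mean}, we get
\[
\E\zeta=F^2+G^2+\cB(f,e)-\ip{f}{(I+\cR)\gamma\cP h}+64\cact^2\ip{g}{e_q-\cD(f+e+\eta h)}.
\]
We use~\eqref{eq:energy}, the value $L=1/(32\cact)$, and $S(\eta h)\le2\eta\|h\|^2$. They give
\begin{align*}
|\ip f{(I+\cR)\gamma\cP h}|&\le4F\|h\|\le\tfrac12FG+CF\|e_q\|,\\
64\cact^2|\ip g{\cD(f+e+\eta h)}|&\le\tfrac12G\big(F+S(e)^{1/2}+\sqrt2\|h\|\big)\le\tfrac12FG+\tfrac3{32}G^2+CG(\Delta+\|e_q\|).
\end{align*}
Since $F^2+G^2-FG-\frac3{32}G^2\ge\frac25(F^2+G^2)$, the first claim follows from Lemma~\ref{lem:bounded}.

For the second claim, $(v,q)$ is the midpoint of two candidates. Jensen's inequality applied to the trace, and norm equivalence, give
\begin{align}\label{eq:Z4}
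\Big((1-\gamma)\sum_k\gamma^k\E Z_k^4\Big)^{1/4}\le2\|f\|_4+64\cact^2\|g\|_4\le C\cN(f,g).
\end{align}
Let $\bar\delta(x,a)=\E[\delta_k|X_k=x,A_k=a]$. Assumption~\ref{as:class} gives $\|\bar\delta\|_4\le C\eta$. For $t\le\eta$, synchronous coupling and Assumption~\ref{as:dyn} give $|\nabla\cP_t^av|\le C$. It\^o's formula for $\cP^a_{\eta-t}v(X_t)$ then bounds the conditional variance of $v(X_{k+1})$, and hence of $\delta_k$, by $C\eta$. By orthogonality of martingale differences,
\[
\E\Big(\sum_{k\le H}Z_k\big(\delta_k-\bar\delta(X_k,A_k)\big)\Big)^2\le C\eta\sum_k\gamma^k\E Z_k^2\le C\cN(f,g)^2 .
\]
For the remaining part, put $y_k^2=\gamma^k\E[Z_k^2\bar\delta(X_k,A_k)^2]$. Since $H$ is independent of the process,
\[
\E\Big(\sum_{k\le H}Z_k\bar\delta(X_k,A_k)\Big)^2\le\sum_{j,k}\gamma^{|j-k|/2}y_jy_k\le\frac{4}{1-\gamma}\sum_ky_k^2\le\frac{C\cN(f,g)^2\|\bar\delta\|_4^2}{(1-\gamma)^2}.
\]
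The last step uses Cauchy--Schwarz and~\eqref{eq:Z4}. The right side is at most $C\cN(f,g)^2$.\qed

\subsection{Proof of Proposition~\ref{prop:onestep}}\label{sec:pf-prop}

Let both actions have the drift $-x+\frac K2(-x_2,x_1)$, and let $\rho_0=N(0,I/2)$. This law is stationary, so $\rho=\rho_0$, $J=\frac K2(-x_2,x_1)$ and $\Pe=2^{1/4}K/2\le K$. Put $\varphi_j=\frac12x_j\chi(|x|/m_0)$, with $\chi$ as above. For a large universal $m_0$, we have $\sob{\varphi_j}\le1$, and the span of $\varphi_1,\varphi_2$ satisfies norm equivalence with $c_{24}=2$. Take
\[
v^*=\eps\varphi_2,\qquad r=\cL v^*,\qquad \cF_q=\{0\},\qquad\cF_v=\{t\varphi_1:|t|\le K\eps\},
\]
with noiseless rewards. Then $q^*=0$. Since $|\cA\varphi_j|\le CK$ and $K^2\eps\le c$, this is a $(K,\eps)$-instance.

Equation~\eqref{eq:onestep} says that $\bar v=t\varphi_1$, where $t$ is the projection of $\eps\ip{\varphi_1}{\cL\varphi_2}/S(\varphi_1)$ onto $[-K\eps,K\eps]$. As $\eta\to0$, we have $\cL\varphi_j\to(1-\cA)\varphi_j$ uniformly. Using $J\cdot\nabla\varphi_2=\frac K2\varphi_1$ and parity in $x_1$, we obtain
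\[
t\ \longrightarrow\ -\frac{K\eps}2\cdot\frac{\|\varphi_1\|^2}{\|\varphi_1\|^2+\frac12\|\nabla\varphi_1\|^2}.
\]
Since $\varphi_1\perp\varphi_2$, we conclude that $\|\bar v-v^*\|\ge|t|\,\|\varphi_1\|\ge cK\eps$ for small $\eta$.\qed

\section{Discussion}\label{sec:disc}

Ellipticity makes the Bellman equation coercive, but tolerance to misspecification also depends on how irreversible the dynamics are. The optimal approximation factor is of order $\sqrt{\Pe}$. Without a bound on $\Pe$, the error scales as the square root of the approximation error. Several questions remain.
\begin{itemize}
\item Our lower bound uses a dimension polynomial in $n$. We do not know the optimal tradeoff in a fixed dimension, or whether the logarithm in Theorem~\ref{thm:lower} can be removed.
\item The actions reveal little about the reversed response because they are resampled at every step and their effects average out. It would be useful to know how much temporal correlation in the behavior policy is needed to avoid the lower bound.
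\item The estimator~\eqref{eq:est} compares all pairs of candidates and takes $\tau$ as an input. We have not analyzed a regression-based solver for~\eqref{eq:twoscale} or a data-driven choice of $\tau$.
\end{itemize}

\begin{thebibliography}{YZYZ26}\small
\bibitem[AJS23]{AJS23} P.~Amortila, N.~Jiang and C.~Szepesv\'ari. The optimal approximation factors in misspecified off-policy value function estimation. \emph{ICML}, 2023.
\bibitem[DKS17]{DKS17} I.~Diakonikolas, D.~Kane and A.~Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}, 2017.
\bibitem[EL94]{EL94} K.~D.~Elworthy and X.-M.~Li. Formulae for the derivatives of heat semigroups. \emph{J. Funct. Anal.}, 1994.
\bibitem[JZ23]{JZ23} Y.~Jia and X.~Y.~Zhou. $q$-learning in continuous time. \emph{JMLR}, 2023.
\bibitem[LL20]{LL20} G.~Lecu\'e and M.~Lerasle. Robust machine learning by median-of-means: theory and practice. \emph{Ann. Statist.}, 2020.
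\bibitem[LM20]{LM20} G.~Lugosi and S.~Mendelson. Risk minimization by median-of-means tournaments. \emph{J. Eur. Math. Soc.}, 2020.
\bibitem[LP15]{LP15} A.~Lindquist and G.~Picci. \emph{Linear Stochastic Systems}. Springer, 2015.
\bibitem[LR82]{LR82} K.~S.~Lii and M.~Rosenblatt. Deconvolution and estimation of transfer function phase and coefficients for non-Gaussian linear processes. \emph{Ann. Statist.}, 1982.
\bibitem[Mou25]{Mou25} W.~Mou. Statistical guarantees for continuous-time policy evaluation: blessing of ellipticity and new tradeoffs. arXiv:2502.04297, 2025.
\bibitem[Mou26]{Mou26} W.~Mou. Continuous-time reinforcement learning: ellipticity enables model-free value function approximation. arXiv:2602.06930, 2026.
\bibitem[MPW23]{MPW23} W.~Mou, A.~Pananjady and M.~J.~Wainwright. Optimal oracle inequalities for projected fixed-point equations, with applications to policy evaluation. \emph{Math. Oper. Res.}, 2023.
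\bibitem[Mun06]{Mun06} R.~Munos. Policy gradient in continuous time. \emph{JMLR}, 2006.
\bibitem[MZ24]{MZ24} W.~Mou and Y.~Zhu. On Bellman equations for continuous-time policy evaluation I: discretization and approximation. Preprint, 2024.
\bibitem[Nel67]{Nel67} E.~Nelson. \emph{Dynamical Theories of Brownian Motion}. Princeton University Press, 1967.
\bibitem[Nel73]{Nel73} E.~Nelson. The free Markoff field. \emph{J. Funct. Anal.}, 1973.
\bibitem[PKK21]{PKK21} S.~Park, J.~Kim and G.~Kim. Time discretization-invariant safe action repetition for policy gradient methods. \emph{NeurIPS}, 2021.
\bibitem[San05]{San05} G.~Sangalli. A uniform analysis of nonsymmetric and coercive linear operators. \emph{SIAM J. Math. Anal.}, 2005.
\bibitem[Sut88]{Sut88} R.~S.~Sutton. Learning to predict by the methods of temporal differences. \emph{Machine Learning}, 1988.
\bibitem[TV97]{TV97} J.~N.~Tsitsiklis and B.~Van Roy. An analysis of temporal-difference learning with function approximation. \emph{IEEE Trans. Automat. Control}, 1997.
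\bibitem[YZYZ26]{YZYZ26} C.~Yao, Y.~P.~Zhang, L.~Yang and Y.~Zhu. A model-free continuous-time RL algorithm from discrete-time off-policy data with end-to-end guarantees. arXiv:2610.28915, 2026.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:hide}}\label{app:hide}

Let $t=1000M$, $\tilde\psi=\psi\mathbf 1\{\psi\le e^t\}$ and $\mu_O=\E_Q[\tilde\psi(O,Gu)|O]\le1$. The negative part of $\log\psi$ has $P_u$-mean at most $1$. Markov's inequality therefore gives
\[
\E_Q(1-\mu_O)=P_u(\log\psi>t)\le(M+1)/t\le1/500.
\]
It follows that
\begin{align}\label{eq:trunc}
2\,\mathrm{TV}(\E_uP_u,Q)\le\tfrac2{500}+\big\{\E_Q\big(\E_u\tilde\psi(O,Gu)-\mu_O\big)^2\big\}^{1/2}.
\end{align}
Condition on $O$, and let $c_j\ge0$ be the squared norm of the degree-$j$ Hermite component of $\tilde\psi(O,\cdot)$. The conditional second moment in~\eqref{eq:trunc} equals $\E\,\Gamma(u^\top u')$, where $u,u'$ are independent and $\Gamma(z)=\sum_{j\ge1}c_jz^j$.

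Gaussian hypercontractivity~\cite{Nel73} states that $\sum_{j\ge0}c_jz^j\le(\E\tilde\psi^{1+z})^{2/(1+z)}$ for $z\in[0,1]$. Hence $\Gamma(z)\le e^{2tz}$ on $[0,1]$. Since $\Gamma$ is convex there and $\Gamma(0)=0$, we also have $\Gamma(z)\le e^2tz$ on $[0,1/t]$. Thus $|\Gamma(z)|\le e^2t|z|e^{2t|z|}$ on $[-1,1]$.

For $z=u^\top u'$ we have $\E z^2=1/d'$ and $\E e^{4t|z|}\le2e^{8t^2/d'}$. If $d'\ge t^2$, Cauchy--Schwarz gives $\E|\Gamma(z)|\le Ct/\sqrt{d'}$. Substituting into~\eqref{eq:trunc} proves the lemma.\qed

\section{Proof of Lemma~\ref{lem:basic}}\label{app:basic}

Let $(X,X')\sim\rho\otimes\cP$. Expanding the square and using~\eqref{eq:balance}, we find
\begin{align}\label{eq:dirichlet}
2\eta S(\varphi)=\gamma\,\E(\varphi(X')-\varphi(X))^2+(1-\gamma)\big\{\rho(\varphi^2)+\rho_0(\varphi^2)\big\}.
\end{align}
This gives the first bound in~\eqref{eq:energy}.

By Girsanov's theorem and Assumption~\ref{as:cover}, the $\chi^2$-divergence between $\cP_\eta^a(x,\cdot)$ and $\cP_\eta^{a'}(x,\cdot)$ is at most $e^{L^2\eta}-1\le2L^2\eta$. By joint convexity, the same holds for any two mixtures over actions. Cauchy--Schwarz gives
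\[
(\cP^a_\eta\varphi-\cP\varphi)^2(x)\le2L^2\eta\,\E[(\varphi(X')-\varphi(x))^2\mid X=x].
\]
Together with~\eqref{eq:dirichlet}, this proves the second bound in~\eqref{eq:energy}.

Iterating the $\chi^2$ bound, the likelihood ratio of the states $X_0,\dots,X_k$ under $\pi$ and $\pi'$ has second moment at most $e^{L^2k\eta}\le\gamma^{-k/2}$. Two applications of Cauchy--Schwarz give
\[
\rho^\pi(\varphi)^2\le(1-\gamma)\sum_k\gamma^{k/2}\cdot\rho^{\pi'}(\varphi^2)\le2\rho^{\pi'}(\varphi^2),
\]
which is~\eqref{eq:change}.

Coverage gives $\cP^a_\eta\le\cact^2\cP$ as kernels. With~\eqref{eq:balance} and~\eqref{eq:dirichlet}, this proves the bounds in~\eqref{eq:smooth} that involve no gradient. For the remaining one, let $V_t$ be the derivative of $X_t$ with respect to its starting point in a unit direction $V_0$. Assumption~\ref{as:dyn} gives $\E|V_t|^2\le e^{t/\eta}$. The Bismut--Elworthy--Li formula~\cite{EL94} states that, for bounded measurable $\varphi$,
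\[
V_0^\top\nabla\cP^a_\eta\varphi(x)=\frac1\eta\,\E^a_x\Big[\varphi(X_\eta)\int_0^\eta\big(\Lambda^{-1/2}(X_t)V_t\big)^\top dB_t\Big].
\]
The integral has mean zero, so we may subtract $\varphi(x)$ from $\varphi(X_\eta)$. Cauchy--Schwarz then gives
\[
|\nabla\cP_\eta^a\varphi(x)|^2\le\frac{3}{\lambda_{\min}\eta}\,\E_x^a(\varphi(X_\eta)-\varphi(x))^2.
\]
Integrating against $\rho$ and using coverage and~\eqref{eq:dirichlet} completes the proof.\qed

\end{document}
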